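# Bilevel quasi-monotone variational inequalities: an inertial projection method with probes and a sharp condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel variational inequality in a real Hilbert space in which a strongly monotone upper level is posed over the whole, possibly nonconvex, solution set of a quasi-monotone lower level. Our algorithm adds probe points and a minimax selection step to an inertial projection method. Suppose that both operators are Lipschitz continuous, that the norm of the lower-level operator is weakly sequentially lower semicontinuous, and that the problem has a solution. Then the algorithm converges strongly whenever that solution is a Minty solution or lies in a σ-compact set fixed in advance. In finite dimension no restriction on the solution remains.

The restriction is exact. For a Borel set $K$ in a separable space, a method based on operator evaluations can converge on all such problems with solution in $K$ if and only if $K$ is contained in a σ-compact set. In any Hilbert space, a method can converge on all such problems over a feasible set $C$ if and only if $C$ is boundedly compact. The negative statements also cover randomized methods and weak convergence. These results correct and extend a theorem of Li and Wang, which is false as stated.

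**Keywords.** Bilevel variational inequality, quasi-monotone operator, inertial method, Minty solution, σ-compact set.

**2020 Mathematics Subject Classification.** 47J25, 47J20, 49J40, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F,M:H\to H$ are two operators, with $F$ strongly monotone. The bilevel variational inequality problem (BVIP) is to
$$\text{find } x^*\in\Omega \text{ such that } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega, \tag{1}$$
where
$$\Omega=\{x\in C:\ \langle Mx,y-x\rangle\ge 0\ \ \forall y\in C\}$$
is the solution set of the lower-level variational inequality. The set of Minty solutions is
$$\Omega_D=\{x\in C:\ \langle My,y-x\rangle\ge 0\ \ \forall y\in C\}.$$
For continuous pseudo-monotone $M$ the two sets coincide and are convex. For quasi-monotone $M$, the set $\Omega$ can be nonconvex and larger than $\Omega_D$.

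Projection methods for the lower level descend from the extragradient method of Korpelevich [8]. Iusem and Svaiter [6] and Solodov and Svaiter [15] use a line search to find a point $t_n\in C$ for which the half-space
$$\{x\in H:\ \langle Mt_n,x-t_n\rangle\le0\}$$
excludes the current iterate. The upper level is usually handled by following such a step, with result $z_n$, by Yamada's hybrid steepest descent step [20],
$$x_{n+1}=z_n-\alpha_n\gamma Fz_n .$$
This approach was developed by Maingé [12] for monotone $M$, by Thong et al. [19] for pseudo-monotone $M$, and by Tan and Cho [18] for pseudo-monotone $M$ that need not be Lipschitz. Recent work of Boţ et al. [5] treats two merely monotone levels. In all these settings the lower-level solution set is convex. For single-level quasi-monotone problems, convergence theorems such as those in [11, 14] assume that $\Omega_D\neq\emptyset$ and restrict the zeros of $M$.

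Li and Wang [10, Theorem 3.7] stated that an inertial method of this type converges strongly to the solution of (1) under the following hypotheses.

> **(LW)** $M$ is quasi-monotone and Lipschitz continuous on $H$, and $\|Mz\|\le\liminf\|Mv_n\|$ whenever $v_n\in C$ and $v_n\rightharpoonup z$. The operator $F$ is strongly monotone and Lipschitz continuous. Problem (1) has a solution $x^*$.

Their proof needs the half-spaces above to contain $x^*$. This is guaranteed for $x^*\in\Omega_D$, but not for every $x^*\in\Omega$. Example 4.1 shows that the theorem fails already for $H=\mathbb R$.

We determine when its conclusion can be attained.

* **Convergence (Theorem 3.5 and Corollary 3.6).** Under (LW), our algorithm converges strongly if $x^*$ is a Minty solution or belongs to a prescribed σ-compact set. If $C$ is boundedly compact, for example if $\dim H<\infty$, one choice of parameters works for every problem satisfying (LW).
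* **Weaker hypotheses.** The operator $F$ need only be strongly monotone, continuous and bounded on bounded sets. Lipschitz continuity of $M$ can be relaxed to uniform continuity on bounded sets, together with a Hölder condition at $x^*$ when $x^*\notin\Omega_D$. For affine $F$ we also cover problems where (1) has no solution, such as finding the unique minimum-norm point of a nonconvex $\Omega$.
* **Optimality (Theorems 3.9 and 3.10).** For $K=C$, or for a Borel set $K\subset C$ in a separable space, some method converges on all (LW) problems with solution in $K$ if and only if $K$ is contained in a σ-compact set. Thus no algorithm can repair the statement in [10] in full generality. If the Lipschitz condition on $M$ is replaced by uniform continuity alone, no method converges on all problems, even in $\mathbb R$.

The closest negative results known to us are finite-horizon lower bounds for convex bilevel problems [21], hardness results for nonconvex lower levels [4], and the need for dense sampling in global optimization [17]. Our negative results concern convergence in the limit, with no bound on the work, in the spirit of the solvability complexity index [3].

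Section 2 collects the tools. Section 3 contains the algorithm, its analysis and the converse results. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,\rho)$ for a closed ball, and $P_C$ for the metric projection. The set $C$ is *boundedly compact* if it meets every closed ball in a compact set. A set is *σ-compact* if it is a countable union of compact sets. Compactness always refers to the norm topology. The residual
$$r(x)=\|x-P_C(x-Mx)\|,\qquad x\in C,$$
vanishes exactly on $\Omega$.

**Definition 2.1.** An operator $T:H\to H$ is

(i) *β-strongly monotone*, where $\beta>0$, if $\langle Tx-Ty,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(ii) *pseudo-monotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

(iii) *quasi-monotone* if $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$;

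(iv) *Hölder at* $z$ if there are $L>0$ and $\kappa\in(0,1]$ with $\|Tx-Tz\|\le L\|x-z\|^\kappa$ for all $x$ near $z$.

The first two lemmas are standard.

**Lemma 2.2.** *The map $P_C$ is nonexpansive. For $x\in H$ and $y\in C$,*
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2 .$$

**Lemma 2.3.** *If $M$ is continuous, then $\Omega_D\subset\Omega$. If $M$ is also pseudo-monotone, then $\Omega_D=\Omega$.*

We compare points by means of the antisymmetric function
$$\psi(x,y)=\langle Fx+Fy,x-y\rangle .$$

**Lemma 2.4.** *If $F$ is β-strongly monotone, then*
$$2\langle Fy,x-y\rangle+\beta\|x-y\|^2\le\psi(x,y)\le2\langle Fx,x-y\rangle-\beta\|x-y\|^2. \tag{2}$$

*Proof.* Write $Fx+Fy$ as $2Fy+(Fx-Fy)$ and as $2Fx-(Fx-Fy)$. ∎

**Lemma 2.5.** *If $C\cap B(x,\rho)$ is compact for some $x\in C$ and $\rho>0$, then $C$ is boundedly compact.*

*Proof.* For $R\ge\rho$, convexity shows that the closed set $C\cap B(x,R)$ lies in the compact set $x+\frac R\rho\big((C\cap B(x,\rho))-x\big)$. ∎

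**Lemma 2.6** (Kechris, Saint Raymond; see [7, Section 21.F]). *Let $K$ be an analytic subset, for instance a Borel subset, of a Polish space $X$. Either $K$ is contained in a σ-compact subset of $X$, or $K$ contains a set that is closed in $X$ and homeomorphic to $\mathbb N^{\mathbb N}$.*

## 3. Main results

We use the following assumptions.

**(A1)** $M$ is continuous on $H$ and uniformly continuous on bounded subsets of $C$.

**(A2)** Either $C$ is boundedly compact, or $M$ is quasi-monotone on $H$ and
$$v_n\in C,\quad v_n\rightharpoonup z,\quad Mv_n\to0\quad\Longrightarrow\quad Mz=0. \tag{3}$$

**(A3)** $F$ is β-strongly monotone, continuous, and bounded on bounded sets.

**(A4)** The point $x^*\in\Omega$ satisfies one of the following conditions:

(a) $x^*$ solves (1);

(b) $\psi(y,x^*)>0$ for all $y\in\Omega\setminus\{x^*\}$, and either $F$ is affine or $C$ is boundedly compact.

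The hypotheses (LW) imply (A1)–(A4). By (2), condition (a) implies the inequality in (b). Since $\psi$ is antisymmetric, (A4) determines $x^*$ uniquely. Also, since $C$ is convex, (A1) implies that $M$ is bounded on bounded subsets of $C$.

---

**Algorithm 1.** Inertial projection method with probes.

**Initialization.** Choose $\theta\ge0$, $\ell,\mu\in(0,1)$ and $w_0,w_1\in C$, and put $\alpha_n=1/n$. Choose probes $q_1,q_2,\ldots\in C$ and positive tolerances $\varepsilon_n\to0$. The probes may be omitted. For $n\ge1$ perform the following steps.

**Step 1.** Compute $y_n=P_C(w_n-Mw_n)$. If $y_n=w_n$, put $z_n=w_n$. Otherwise let $\tau_n$ be the largest $\tau\in\{1,\ell,\ell^2,\dots\}$ such that
$$\langle M(w_n-\tau(w_n-y_n)),w_n-y_n\rangle\ge\mu\|w_n-y_n\|^2, \tag{4}$$
and put
$$t_n=w_n-\tau_n(w_n-y_n),\qquad z_n=w_n-\frac{\langle Mt_n,w_n-t_n\rangle}{\|Mt_n\|^2}Mt_n .$$
In both cases set $\delta_n=\|w_n-z_n\|$.

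**Step 2.** Put $g_n=Fw_n/\max\{1,\|Fw_n\|\}$. Choose $\theta_n\in[0,\theta]$ with $\theta_n\|w_n-w_{n-1}\|\le\alpha_n^2$, and compute
$$w_{n+1}=P_C\big(z_n-\alpha_ng_n+\theta_n(w_n-w_{n-1})\big).$$

**Step 3.** Form the finite set of candidates
$$E_n=\{q_i:\ i\le n,\ r(q_i)\le\varepsilon_n\}\cup\{w_k:\ n/2<k\le n,\ \delta_k^2\le\alpha_k\}.$$

**Step 4.** If $E_n=\emptyset$, output $x_n=w_n$. Otherwise output a minimizer $x_n$ over $E_n$ of
$$s_n(x)=\max_{y\in E_n}\psi(x,y).$$

---

**Remark 3.1.** Steps 1 and 2 combine known devices: the line search and half-space projection of [6], hybrid steepest descent [12, 20], and inertia with summable displacements, as in [10] and going back to [1]. The new elements are Steps 3 and 4. Since $F$ need not be a gradient, there is no objective by which to rank the candidates. Step 4 instead applies the minimax rule of voting theory [9] to $\psi$. The probes require one extra evaluation of $M$, one of $F$, and one extra projection per iteration. No Lipschitz or strong monotonicity constant is used.

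The number $\delta_n$ depends only on $w_n$. We write $\delta(w)$ for the number that Step 1 produces from $w\in C$.

**Lemma 3.2.** *Assume (A1). Then Step 1 is well defined, and*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\delta_n^2\qquad\forall p\in\Omega_D. \tag{5}$$
*If $\{v_n\}\subset C$ is bounded and $\delta(v_n)\to0$, then $r(v_n)\to0$.*

*Proof.* For $w\in C$ and $y=P_C(w-Mw)$, Lemma 2.2 gives
$$\langle Mw,w-y\rangle\ge r(w)^2. \tag{6}$$
If $r(w_n)>0$, continuity shows that (4) holds for all small $\tau$, and (4) forces $Mt_n\ne0$. The point $z_n$ is then the projection of $w_n$ onto $\{x:\langle Mt_n,x-t_n\rangle\le0\}$. This half-space contains $\Omega_D$ because $t_n\in C$, so (5) follows from Lemma 2.2. If $r(w_n)=0$, then (5) is trivial.

For the last assertion, suppose that $r(v_n)\ge\eta>0$ along a subsequence. Let $y_n,\tau_n,t_n$ now denote the quantities computed from $v_n$. They are bounded, and (4) gives
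$$\delta(v_n)\,\|Mt_n\|\ge\mu\tau_nr(v_n)^2 .$$
Hence $\tau_n\to0$. For large $n$, the point $t_n'=v_n-\ell^{-1}\tau_n(v_n-y_n)$ belongs to $C$ and was rejected by (4). Together with (6), this gives
$$(1-\mu)r(v_n)^2<\langle Mv_n-Mt_n',v_n-y_n\rangle .$$
Thus $\|Mv_n-Mt'_n\|\ge(1-\mu)\eta$ while $\|v_n-t_n'\|\to0$, contrary to (A1). ∎

The next lemma is a variant of a result of Liu and Yang [11].

**Lemma 3.3.** *Assume (A1) and (A2). If $v_n\in C$, $v_n\rightharpoonup z$ and $r(v_n)\to0$, then $z\in\Omega$.*

*Proof.* If $C$ is boundedly compact, then $v_n\to z$ and $r(z)=0$. Now let $M$ be quasi-monotone and satisfy (3). We have $z\in C$, and by Lemma 2.3 we may assume $z\notin\Omega_D$. Choose $y\in C$ with $\langle My,z-y\rangle>0$.

Since $\{v_n\}$ is bounded and $M$ is continuous at $y$, there is $\rho>0$ such that, for all large $n$,
$$\langle My',v_n-y'\rangle>0\qquad\forall y'\in B(y,\rho).$$
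Quasi-monotonicity gives $\langle Mv_n,v_n-y'\rangle\ge0$ for these $y'$. Minimizing over $y'$, and then applying Lemma 2.2 to $y_n=P_C(v_n-Mv_n)$, we obtain
$$\rho\|Mv_n\|\le\langle Mv_n,v_n-y\rangle\le r(v_n)\big(\|Mv_n\|+\|y_n-y\|\big)\to0. \tag{7}$$
By (3), $Mz=0$, so $z\in\Omega$. ∎

**Lemma 3.4.** *Assume (A1)–(A4). If $\{v_n\}\subset C$ is bounded, $r(v_n)\to0$ and $\limsup\psi(v_n,x^*)\le0$, then $v_n\to x^*$.*

*Proof.* It suffices to treat a subsequence with $v_n\rightharpoonup z$. By Lemma 3.3, $z\in\Omega$. Under (A4)(a), inequality (2) gives
$$\beta\limsup\|v_n-x^*\|^2\le-2\langle Fx^*,z-x^*\rangle\le0 .$$

Now assume (A4)(b). If $C$ is boundedly compact, then $v_n\to z$ and $\psi(z,x^*)\le0$, so $z=x^*$. If $F$ is affine with linear part $A$, put $d_n=v_n-z\rightharpoonup0$. Then
$$\psi(v_n,x^*)=\psi(z,x^*)+\langle Fz+Fx^*,d_n\rangle+\langle Ad_n,z-x^*\rangle+\langle Ad_n,d_n\rangle .$$
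The two middle terms tend to zero, so $\psi(z,x^*)+\beta\limsup\|d_n\|^2\le0$. Therefore $z=x^*$ and $d_n\to0$. ∎

We call $x^*$ *visible* if there are points $p_n\in\{q_1,\dots,q_n\}$ such that $p_n\to x^*$ and $r(p_n)\le\varepsilon_n$ for all large $n$.

**Theorem 3.5.** *Assume (A1)–(A4). If $x^*\in\Omega_D$ or $x^*$ is visible, then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $x^*$.*

The algorithm need not know which alternative holds. In the second one, $\Omega_D$ may be empty.

*Proof.* Put $a_n=\|w_n-x^*\|^2$. The argument consists of four claims.

**Claim 1.** *If $x^*\in\Omega_D$, then $\{w_n\}$ is bounded.*

We use (5), $\|g_n\|\le1$ and $\theta_n\|w_n-w_{n-1}\|\le\alpha_n^2\le\alpha_n$. They give
$$\begin{aligned}a_{n+1}&\le\|z_n-x^*\|^2-2\alpha_n\langle g_n,z_n-x^*\rangle+2\alpha_n^2\|z_n-x^*\|+4\alpha_n^2\\&\le a_n-\delta_n^2-2\alpha_n\langle g_n,w_n-x^*\rangle+2\alpha_n\delta_n+2\alpha_n^2\sqrt{a_n}+4\alpha_n^2 .\end{aligned}$$
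Since $2\alpha_n\delta_n\le\frac12\delta_n^2+2\alpha_n^2$ and $2\sqrt{a_n}\le1+a_n$, it follows that
$$a_{n+1}\le a_n-\tfrac12\delta_n^2-2\alpha_n\langle g_n,w_n-x^*\rangle+\alpha_n^2(a_n+7). \tag{8}$$

Let $\rho=\|Fx^*\|/\beta$. If $a_n\ge\rho^2$, strong monotonicity gives $\langle g_n,w_n-x^*\rangle\ge0$. Otherwise $|\langle g_n,w_n-x^*\rangle|\le\rho$. In both cases the numbers $b_n=7+\max\{a_n,\rho^2+2\rho\}$ satisfy $b_{n+1}\le(1+\alpha_n^2)b_n$. The claim follows from $\sum\alpha_n^2<\infty$.

**Claim 2.** *If $x^*\in\Omega_D$, then $w_n\to x^*$.*

Put $D=\sup_n(a_n+7)$ and
$$\Delta_n=\frac{\delta_n^2}{2\alpha_n}+2\langle g_n,w_n-x^*\rangle-D\alpha_n .$$
Then $a_{n+1}\le a_n-\alpha_n\Delta_n$, and $\Delta_n\ge-D'$ for some constant $D'>0$.

Fix $\eta>0$. We show that there are $c>0$ and $N$ such that
$$n\ge N,\quad a_n\ge\eta\quad\Longrightarrow\quad\Delta_n\ge c. \tag{9}$$
If not, some subsequence satisfies $a_n\ge\eta$ and $\limsup\Delta_n\le0$. Along it, $\delta_n^2=O(\alpha_n)$, so $r(w_n)\to0$ by Lemma 3.2. Also $\limsup\langle g_n,w_n-x^*\rangle\le0$. As $\{Fw_n\}$ is bounded, this gives $\limsup\langle Fw_n,w_n-x^*\rangle\le0$, and (2) yields $\limsup\psi(w_n,x^*)\le0$. Lemma 3.4 now contradicts $a_n\ge\eta$.

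By (9) and $\sum\alpha_n=\infty$, we have $a_m<\eta$ for infinitely many $m$. Moreover, $a_{n+1}\le\max\{a_n,\eta+D'\alpha_n\}$ for $n\ge N$. So for each such $m\ge N$ we get $a_n\le\eta+D'\alpha_m$ for all $n\ge m$. Hence $\limsup a_n\le\eta$, and $\eta$ was arbitrary.

**Claim 3.** *For all large $n$ there is $p_n\in E_n$, and these points can be chosen so that $p_n\to x^*$.*

For visible $x^*$ this is the definition. Let $x^*\in\Omega_D$ and $I_n=\{k:n/2<k\le n\}$, so that $\frac12\le\sum_{k\in I_n}\alpha_k\le1$. Summing (8) over $I_n$ and using Claim 2, we find
$$\frac12\sum_{k\in I_n}\delta_k^2\le a_{\min I_n}+\max_{k\in I_n}\big(2\sqrt{a_k}+D\alpha_k\big)\to0 .$$
Thus, for large $n$, some $k\in I_n$ satisfies $\delta_k^2\le\alpha_k$. Take $p_n=w_k$.

**Claim 4.** *$x_n\to x^*$.*

Consider any bounded sequence $v_n\in E_n$. Each term satisfies $r(v_n)\le\varepsilon_n$ or $\delta(v_n)^2\le2/n$. By Lemma 3.2,
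$$r(v_n)\to0. \tag{10}$$
By (A3) and $p_n\to x^*$, we also have
$$\psi(v_n,p_n)-\psi(v_n,x^*)=\langle Fv_n+Fx^*,x^*-p_n\rangle+\langle Fp_n-Fx^*,v_n-p_n\rangle\to0. \tag{11}$$

Now choose $v_n\in E_n$ with $\psi(p_n,v_n)=s_n(p_n)$. This number is nonnegative because $\psi(p_n,p_n)=0$. By (2), $\|v_n-p_n\|\le2\|Fp_n\|/\beta$, so $\{v_n\}$ is bounded. By (11) and antisymmetry,
$$\psi(v_n,x^*)=-s_n(p_n)+o(1)\le o(1).$$
Lemma 3.4 and (10) give $v_n\to x^*$. Consequently $s_n(p_n)=\psi(p_n,v_n)\to0$.

Finally, (2) and the choice of $x_n$ give
$$2\langle Fp_n,x_n-p_n\rangle+\beta\|x_n-p_n\|^2\le\psi(x_n,p_n)\le s_n(x_n)\le s_n(p_n)\to0 .$$
So $\{x_n\}$ is bounded. Applying (10) and (11) to $\{x_n\}$, we obtain $r(x_n)\to0$ and $\limsup\psi(x_n,x^*)\le0$. Lemma 3.4 completes the proof. ∎

Visibility can be arranged in advance for all problems whose solution lies in a given σ-compact set.

**Corollary 3.6.** *Let $K\subset C$ be contained in a σ-compact subset of $H$. There are probes and tolerances, depending only on $K$ and $C$, with the following property. For every problem satisfying (A1)–(A4), Algorithm 1 converges strongly to $x^*$, provided that either $x^*\in\Omega_D$, or $x^*\in K$ and $M$ is Hölder at $x^*$. If $C$ is boundedly compact, one may take $K=C$.*

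*Proof.* Since $C$ is closed, $K\subset\bigcup_jK_j$ for some increasing sequence of nonempty compact sets $K_j\subset C$. Let $\{q_n\}$ be dense in $\bigcup_jK_j$. By compactness, there are $N_1<N_2<\cdots$ such that each point of $K_j$ is within $e^{-j}$ of $\{q_1,\dots,q_{N_j}\}$. Set $\varepsilon_n=1/j$ for $N_j\le n<N_{j+1}$, and $\varepsilon_n=1$ for $n<N_1$.

Let $x^*\in K$, and let $p_n$ be a point of $\{q_1,\dots,q_n\}$ nearest to $x^*$. For large $j$ and $N_j\le n<N_{j+1}$, we have $\|p_n-x^*\|\le e^{-j}$. If $M$ is Hölder at $x^*$, nonexpansiveness of $P_C$ then gives, for large $j$,
$$r(p_n)\le2\|p_n-x^*\|+\|Mp_n-Mx^*\|\le2e^{-j}+Le^{-\kappa j}\le\varepsilon_n. \tag{12}$$
Thus $x^*$ is visible, and Theorem 3.5 applies. ∎

**Remark 3.7.** Assume (A1)–(A4).

(i) If $M$ is pseudo-monotone, then $x^*\in\Omega_D$. The same holds if $M$ is quasi-monotone and $Mx^*\neq0$, by (7) applied to the constant sequence $x^*$. In these cases no probes are needed, whatever $H$ is.

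(ii) For $H=\mathbb R^d$, list the sets $P_C(2^{-m}\mathbb Z^d\cap[-m,m]^d)$, $m=1,2,\dots$, one after another. The first $m$ sets contain at most $2^{4dm}$ points, so $\|p_n-x^*\|=O(n^{-1/(4d)})$. By the first inequality in (12), the tolerances $\varepsilon_n=1/\log(n+1)$ work whenever $M$ is Hölder at $x^*$.

(iii) If $C$ is separable and $\{q_n\}$ is dense in $C$, then $r(p_n)\to0$. Algorithm 1 therefore converges for every null sequence of tolerances with $\varepsilon_n\ge r(p_n)$ eventually. So every problem is solved when the tolerances decrease slowly enough, but how slowly depends on the problem.

We now show that the restrictions in Corollary 3.6 belong to the problem and not to our algorithm.

**Definition 3.8.** A *method* knows $H$, $C$ and $F$, and learns about $M$ only by querying points of $H$ adaptively. A query at $v$ returns $Mv$. We may even allow it to return the germ of $M$ at $v$, and hence all derivatives that exist there. The method outputs $x_1,x_2,\dots$, each after finitely many queries. It may use a random seed, in which case its queries and outputs are assumed measurable. It *succeeds* on a problem with solution $x^*$ if $\langle x_n-x^*,e\rangle\to0$ in probability for every $e\in H$.

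**Theorem 3.9.** *Let $K\subset C$ be nonempty, closed and without isolated points. There is $a\in H$ such that, for $Fx=x-a$, every method fails on some operator $M$ with the following properties:*

(i) *$M$ is quasi-monotone and uniformly continuous on $H$, and $\|M(\cdot)\|$ is weakly sequentially lower semicontinuous;*

(ii) *$\Omega_D\ne\emptyset$, the set $\Omega$ has at most two points, and (1) has a solution, which lies in $K$.*

*Suppose in addition that*
$$K\cap B(x,\rho)\ \text{is noncompact for all } x\in K,\ \rho>0. \tag{13}$$
*Then $M$ can also be taken of class $C^\infty$ and $L_0$-Lipschitz, where $L_0$ is an absolute constant.*

*Proof.* Fix distinct points $b,c\in K$. Put $e=c-b$, $R=\|e\|$ and $a=2c-b$. For $z\in B(c,R/2)$,
$$\langle z-b,e\rangle\ge R^2/2,\qquad\langle Fz,b-z\rangle=R^2-\|z-c\|^2>0. \tag{14}$$
Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $\gamma_m$ bound the $m$-th derivative of $u\mapsto\chi(\|u\|^2)$ on $H$. We may take $\gamma_1=2\sup|\chi'|$, and we put $L_0=1+6\gamma_1$.

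Suppose that a method succeeds on all operators with the stated properties. We construct centres $c_k\in K$, radii $\rho_k>0$ and heights $h_k>0$ such that
$$c_0=c,\quad\rho_0=R/2,\quad h_{-1}=1,\quad B(c_{k+1},\rho_{k+1})\subset B(c_k,\rho_k/2),\quad h_k\le h_{k-1}/2. \tag{15}$$
When (13) holds, we also require
$$h_k\le2^{-k}(\rho_{k+1}/R)^{k+1}. \tag{16}$$
Put $\chi_i(x)=\chi(\|x-c_i\|^2/\rho_i^2)$. For $0\le k\le\infty$ define
$$\varphi_k=1-\sum_{i=0}^k(h_{i-1}-h_i)\chi_i,\qquad M_kx=\varphi_k(x)(x-b).$$

**Claim 1.** *Given (15), each $M_k$ satisfies (i) and (ii). For finite $k$, the solution of (1) is $b$. For $k=\infty$, it is $z=\lim c_k$.*

With $h_\infty=0$, we have
$$\varphi_k=h_k+\sum_{i=0}^k(h_{i-1}-h_i)(1-\chi_i).$$
Each $1-\chi_i$ is a nonnegative, continuous, nondecreasing function of $\|x-c_i\|$. Hence $\varphi_k$ and $\|M_k(\cdot)\|$ are weakly sequentially lower semicontinuous.

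If $\langle M_kx,y-x\rangle>0$, then $\langle y-b,y-x\rangle\ge\langle x-b,y-x\rangle>0$, so $\langle M_ky,y-x\rangle\ge0$. Thus $M_k$ is quasi-monotone. For finite $k$ it is Lipschitz, and $\|M_kx-M_\infty x\|\le\frac32Rh_k$ on $H$. So $M_\infty$ is uniformly continuous.

Clearly $b\in\Omega_D$. Testing with $y=b$ shows that every other point of $\Omega$ is a zero of $\varphi_k$. For finite $k$ there are no such zeros, so $\Omega=\{b\}$. The function $\varphi_\infty$ vanishes exactly where all $\chi_i$ equal $1$. By (15), this happens only at the common point $z\in K$ of the nested balls. Hence $\Omega=\{b,z\}$ for $k=\infty$, and $z$ solves (1) by (14).

**Claim 2.** *Given (16) as well, each $M_k$ is $C^\infty$ and $L_0$-Lipschitz.*

For $i\ge m\ge1$, the $m$-th derivative of $(h_{i-1}-h_i)\chi_i$ has norm at most
$$2^{1-i}(\rho_i/R)^i\gamma_m\rho_i^{-m}\le2^{1-i}\gamma_mR^{-m}.$$
So the series of $m$-th derivatives converges uniformly for every $m$, and $\varphi_k$ is smooth. Including the term $i=0$, we get $\|\nabla\varphi_k\|\le4\gamma_1/R$. This gradient vanishes outside $B(c,R/2)$, and $\|x-b\|\le3R/2$ on that ball. Therefore $\|DM_k\|\le1+6\gamma_1$.

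For finite $k$, Claims 1 and 2 use only the data that define $M_k$.

**Claim 3.** *The data can be chosen, together with indices $n_0<n_1<\cdots$, so that the run on $M_\infty$ satisfies*
$$\mathbb P\big(\langle x_{n_k}-b,e\rangle<R^2/4\big)\ge\tfrac12\qquad\forall k. \tag{17}$$

Suppose that $c_k,\rho_k,h_{k-1}$ have been chosen. We first select pairwise disjoint balls
$$B_j=B(u_j,\sigma_j)\subset B(c_k,\rho_k/2),\qquad u_j\in K,\quad j=1,2,\dots,$$
and then $h_k$.

* If (13) is not assumed, we use that $c_k$ is not isolated in $K$. Choose $u_j\in K$ whose distances $d_j=\|u_j-c_k\|$ satisfy $d_1\le\rho_k/4$ and $0<d_{j+1}\le d_j/3$. Take $\sigma_j=d_j/4$ and $h_k=h_{k-1}/2$.
* Under (13), the complete set $K\cap B(c_k,\rho_k/4)$ is not totally bounded. It therefore contains a sequence $\{u_j\}$ with mutual distances greater than $2\sigma$, for some $\sigma\in(0,\rho_k/4)$. Take $\sigma_j=\sigma$ for all $j$, and $h_k=\min\{h_{k-1}/2,\ 2^{-k}(\sigma/R)^{k+1}\}$.

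The operator $M_k$ is now defined, and the method succeeds on it. So there is $n_k$, larger than the earlier indices, such that the run on $M_k$ satisfies
$$\mathbb P\big(\langle x_{n_k}-b,e\rangle<R^2/4\big)\ge\tfrac34 .$$
Let $A_j$ be the event that this run queries a point of $B_j$ before it outputs $x_{n_k}$. The balls are disjoint and the queries are finite in number. Hence the indicator of $A_j$ tends to zero almost surely, and $\mathbb P(A_j)\to0$.

Choose $j$ with $\mathbb P(A_j)\le1/4$, and set $c_{k+1}=u_j$ and $\rho_{k+1}=\sigma_j$. Then (15) holds, and so does (16) when it is required.

Whatever is chosen later, $M_\infty=M_k$ on the open set $H\setminus B_j$. For seeds outside $A_j$, the runs on $M_k$ and $M_\infty$ therefore coincide up to the output $x_{n_k}$. This proves (17).

By (14) and (17), the run on $M_\infty$ satisfies $\langle z-x_{n_k},e\rangle>R^2/4$ with probability at least $1/2$, for every $k$. Since $z$ is the solution, the method fails on $M_\infty$. This contradicts our supposition. ∎

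The first part of Theorem 3.9 applies to every $C$ with more than one point, by taking $K=C$. Hence the Hölder condition in Corollary 3.6 cannot be deleted, even for $C=[0,1]$. The second part gives the following characterization.

**Theorem 3.10.** *Let $K=C$, or let $H$ be separable and let $K$ be an analytic (for instance, Borel) subset of $C$. The following statements are equivalent.*

(a) *$K$ is contained in a σ-compact set.*

(b) *For one fixed choice of probes and tolerances, Algorithm 1 converges strongly on every problem satisfying (LW) whose solution lies in $K$ or is a Minty solution.*

(c) *Some method, possibly randomized, succeeds on every problem satisfying (LW) whose solution lies in $K$.*

*For $K=C$, these statements hold if and only if $C$ is boundedly compact.*

*Proof.* Corollary 3.6 gives (a)⇒(b), and (b)⇒(c) is immediate.

Let $K=C$. If $C$ is boundedly compact, then (a) holds. If it is not, then $C$ satisfies (13) by Lemma 2.5, and Theorem 3.9 shows that (c) fails. This settles the case $K=C$.

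Now let $K$ be analytic and suppose that (a) fails. By Lemma 2.6, $K$ contains a closed set $K'$ homeomorphic to $\mathbb N^{\mathbb N}$. Compact subsets of $\mathbb N^{\mathbb N}$ have empty interior, so $K'$ satisfies (13). Theorem 3.9, applied to $K'$, shows that (c) fails. ∎

## 4. Examples

The examples in this section are analytical. We report no numerical experiments.

**Example 4.1** (failure of [10, Theorem 3.7]). Let $H=C=\mathbb R$ and
$$Mx=x\min\{1,|x-3|\},\qquad Fx=x-3 .$$
Then (LW) holds, $\Omega=\{0,3\}$, $\Omega_D=\{0\}$ and $x^*=3$.

In the notation of [10], run Algorithm 3.1 of that paper with
$$x_0=x_1=0,\quad\ell=\mu=\lambda_1=\tfrac12,\quad p_n=0,\quad\gamma=\tfrac1{18},\quad\epsilon_n\le\tfrac19,$$
and any admissible values of the other parameters. Suppose that $|x_n|\le1$ and $\lambda_n=1/2$. Then $|w_n|\le10/9$. Since $Mx=x$ on $[-2,2]$, we get $y_n=w_n/2$, $\lambda_{n+1}=1/2$ and $z_n=t_n=3w_n/4$. Hence
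$$|x_{n+1}|=|(1-\alpha_n\gamma)z_n+3\alpha_n\gamma|\le\tfrac56+\tfrac16=1 .$$
By induction the iterates stay in $[-1,1]$, so they do not converge to $3$. Algorithm 1, with the parameters of Remark 3.7(ii), does converge to $3$.

**Example 4.2** (nearest solutions). For $Fx=x-a$ we have $\psi(y,x)=\|y-a\|^2-\|x-a\|^2$. So (A4)(b) says that $x^*$ is the unique point of $\Omega$ nearest to $a$. If $\Omega$ is nonempty and closed, such a point exists for a residual set of $a\in H$, by Stechkin's theorem [16].

With $M$ as in Example 4.1 and $a=2$, problem (1) has no solution. Algorithm 1, with the same parameters, still converges to the nearest solution $3$.

**Example 4.3** (an infinite-dimensional space). Let $H=L^2([0,1])$ and $C=B(0,2)$, the space and feasible set of [10, Example 4.2]. By Theorem 3.10, no method succeeds on all (LW) problems over $C$.

Let $\{e_j\}$ be the trigonometric basis, and put
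$$K=\Big\{x\in C:\ \sum_jj^{s}\langle x,e_j\rangle^2<\infty\ \text{ for some } s>0\Big\}.$$
This set is covered by the compact sets $\{x:\sum_jj^{1/m}\langle x,e_j\rangle^2\le m\}$, $m\ge1$. A single choice of probes and tolerances therefore handles every (LW) problem whose solution is a Minty solution or lies in $K$. This includes all solutions of bounded variation.

**Example 4.4** (the cost of global search). The following standard hiding argument (see [13], and [2] for Minty problems) shows that exponential cost in the dimension cannot be avoided.

Let $H=C=\mathbb R^d$. Take $b,c,R,F$ and $M_0$ from the proof of Theorem 3.9, with $h_0=1/2$. A maximal subset of $B(c,R/8)$ with mutual distances greater than $R/16$ has at least $2^d$ points, by comparison of volumes. The balls of radius $\sigma=R/32$ around these points are disjoint, and $\varphi_0=1/2$ on each of them.

A deterministic method that makes fewer than $2^d$ queries to $M_0$ before an output misses one of these balls, say $B(u,\sigma)$. On that ball, replace $\varphi_0(x)$ by $\|x-u\|/(2\sigma)$. The new problem satisfies (LW) with an absolute Lipschitz constant. Its solution is $u$, and it produces the same output. Since $\|u-b\|\ge R/2$, the error is at least $R/4$ on one of the two problems.

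## 5. Conclusions

Under the hypotheses (LW), Algorithm 1 converges strongly to the solution of the bilevel problem if that solution is a Minty solution or lies in a prescribed σ-compact set. Theorem 3.5 and Corollary 3.6 give this under weaker continuity assumptions on both operators. For affine $F$, they also cover a wider notion of solution.

The unrestricted conclusion stated in [10] is attainable, by some method, exactly when the feasible set is boundedly compact. In a separable space, a Borel set of possible solutions can be handled exactly when it is contained in a σ-compact set.

The price is a global search with growing memory, and Example 4.4 shows that deterministic methods need exponentially many queries in the worst case. We prove no convergence rate, and we do not decide whether condition (3) can be removed from Corollary 3.6.
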